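# Variational Bayesian Generalization Error of Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the average generalization error of Variational Bayesian (VB) learning for mixtures of exponential families with redundant components. The truth is a fixed identifiable finite mixture with $d_0$ parameters, the variational posterior is a global optimum, and the parameter space is not truncated. For every regular exponential family with a conjugate prior, the error is $d_0/(2n)+o(1/n)$ when the Dirichlet hyperparameter $\phi_0$ is less than $1/2$. Under a further condition, the same holds for $\phi_0<(M+1)/2$, where $M$ is the number of parameters of one component. For continuous families satisfying that condition, the error above this threshold is $\mu/n+o(1/n)$ with $\mu>d_0/2$. For continuous families, the cumulative error of exact Bayesian learning has a coefficient strictly larger than $d_0/2$. All the conditions hold for multivariate gaussian mixtures with unknown covariances and a normal–Wishart prior.

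## 1 Introduction

The Variational Bayesian framework [1] is valued for the quality of its predictions, but its asymptotic theory for mixtures has mostly concerned the stochastic complexity. K. Watanabe and S. Watanabe [16] bounded this quantity for mixtures of exponential families and found a transition at $\phi_0=(M+1)/2$. In exact Bayesian learning, the generalization error is the increment of the stochastic complexity. No such identity holds in VB learning, so these bounds do not determine how well it predicts.

The VB generalization error was computed for linear neural networks in [9]. For mixtures, convergence rates with logarithmic factors are known [3][11]. The constant-order term of the stochastic complexity of a two-component normal model was found in [7]. Wang and Yang [13] obtained matching bounds on the stochastic complexity for compact parameter sets.

The closest work is that of Pham, Le and Ho [12]. They showed that the weak limit of the VB density estimator is a regular projection below the threshold and a penalized maximum over a cone above it. They assume a compact parameter set and second-order identifiability. The first assumption excludes the usual conjugate priors. The second excludes gaussians with unknown covariance, whose derivatives satisfy the heat equation.

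In this paper we remove both assumptions, obtain the expected error, and compare it with that of exact Bayesian learning. For gaussian mixtures, the conclusion is that redundant components cost nothing at order $1/n$ below the threshold and have a positive cost above it. Below the threshold, the approximation has a strictly smaller cumulative error than the posterior it approximates.

The main difficulty is the lack of compactness. The likelihood may be unbounded, and a component that captures one extreme observation can already change the error at order $1/n$. We prove a $\log\log n$ bound on the likelihood ratio that needs no identifiability. We then show that the prior cost of capturing extreme observations exceeds the gain.

Sections 2 to 4 define the model and the two learning methods. Section 5 states the results and Section 6 proves them. Section 7 discusses their meaning and limits.

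## 2 Mixture of Exponential Family

The model is
$$p(x|\theta)=\sum_{k=1}^K a_kc_{b_k}(x),\qquad c_b(x)=\exp\{b\cdot f(x)+f_0(x)-g(b)\}.$$
The family is *regular*: its natural parameter space $B\subset R^M$ is open, and $1,f_1,\dots,f_M$ are linearly independent. Then $I(b)=\nabla^2g(b)$ is positive definite, $g(b)\ge -C(1+|b|)$, and $g\to\infty$ at the boundary points of $B$. Also, $|f|$ has an exponential moment under every $c_b$.

The prior $\varphi(\theta)$ is the product of the Dirichlet distribution with parameters $(\phi_0,\dots,\phi_0)$ and $\prod_k\varphi(b_k)$. Put $\sigma(b)=|b|+|g(b)|$. Throughout, $\varphi(b)$ is a positive continuous density on $B$ such that, for some $\epsilon_0>0$,
$$\int e^{\epsilon_0\sigma(b)}\varphi(b)db<\infty,\qquad \int\varphi(b)^{1+\epsilon_0}db<\infty.\tag{1}$$

Every proper conjugate prior $\varphi(b)\propto\exp\{\xi_0(b\cdot\nu_0-g(b))\}$, $\xi_0>0$, satisfies (1). Indeed it is log-concave, so it is bounded, $\varphi^{1/2}$ is integrable, and $\sigma\le C'-C\log\varphi$.

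Gamma, beta and normal–Wishart priors also satisfy (1). In the last case, write $\eta$ for the mean and $\Lambda$ for the precision. Both $\sigma$ and $\log^+\varphi$ are at most a multiple of $1+\mathrm{tr}\Lambda+\eta^T\Lambda\eta+|\log\det\Lambda|$, which has an exponential moment.

We write $D(\cdot\|\cdot)$ for the Kullback information and $\langle\cdot\rangle_r$ for the expectation over $r$. We often use the Gibbs inequality
$$\langle h\rangle_r\le D(r\|\varphi)+\log\langle e^h\rangle_\varphi.\tag{2}$$
The positive constants $c,C$ do not depend on $n$ or on the data, and may change from line to line.

## 3 The Bayesian Learning

Let $X^n=\{x_1,\dots,x_n\}$ be an independent sample from $p_0$. The stochastic complexity is
$$F(X^n)=-\log\int\prod_{i=1}^n\frac{p(x_i|\theta)}{p_0(x_i)}\varphi(\theta)d\theta,$$
and $F(n)$ is its expectation. Let $G(n)$ be the expected Kullback information from $p_0$ to the Bayesian predictive distribution. The chain rule gives
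$$F(n)=\sum_{j=0}^{n-1}G(j).\tag{3}$$

## 4 The Variational Bayesian Learning

### 4.1 The Variational Bayesian Framework

Let $Y^n$ be the hidden labels. The VB stochastic complexity is
$$\overline F(X^n)=\min_{Q,r}\Big\langle\log\frac{Q(Y^n)r(\theta)p_0(X^n)}{p(X^n,Y^n|\theta)\varphi(\theta)}\Big\rangle_{Qr}.$$
At a minimum, $Q$ is a product over the data and $r(\theta)=r(\mathbf a)\prod_kr_k(b_k)$. Here $r(\mathbf a)$ is Dirichlet with parameters $n_k+\phi_0$, where $n_k$ is the expected number of labels equal to $k$. After $r$ is optimized, the functional is almost surely continuous on the compact set of label probabilities, so a minimizer exists. We fix any measurable choice.

The VB predictive distribution and its generalization error are
$$\hat p=\langle p(\cdot|\theta)\rangle_r=\sum_k\frac{n_k+\phi_0}{n+K\phi_0}\langle c_b\rangle_{r_k},\qquad \overline G(X^n)=D(p_0\|\hat p).$$
We denote the averages over $X^n$ by $\overline F(n)$ and $\overline G(n)$.

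### 4.2 Variational Posterior as a Penalized Estimator

Let $\psi$ be the digamma function and $\tau_0=e^{\psi(\phi_0)}$. For $\tau\ge\tau_0$ put
$$\omega(\tau)=\max_{s\ge0}\{s\log\tau-\log\Gamma(s+\phi_0)\}=\tau+(\tfrac12-\phi_0)\log\tau+\omega_0(\tau).$$
By Stirling's formula, $\omega_0$ is bounded and tends to $-\frac12\log2\pi$.

A *component* is a pair $(\tau,r)$, where $\tau\ge\tau_0$ and $r$ is a distribution on $B$ with $D(r\|\varphi)<\infty$. We attach to it
$$b=\langle b'\rangle_r,\quad\Delta=\langle g\rangle_r-g(b),\quad t=\tau e^{-\Delta},\quad\Psi=\omega(\tau)-t+D(r\|\varphi).$$
Note that $\Delta=\langle D(c_b\|c_{b'})\rangle_r\ge0$ and $\tau-t\ge t\Delta$. Jensen's inequality, (1) and (2) give
$$tc_b=\tau\exp\langle\log c_{b'}\rangle_r\le\tau\langle c_{b'}\rangle_r,\tag{4}$$
$$\sigma(b)+\Delta\le C(1+\langle\sigma\rangle_r)\le C(1+D(r\|\varphi)).\tag{5}$$
For $K$ components define
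$$q=\sum_k\frac{t_k}{n}c_{b_k},\qquad\ell(q)=\sum_i\log\frac{q(x_i)}{p_0(x_i)}-n\Big(\int q-1\Big),\qquad\Phi=-\ell(q)+\sum_k\Psi_k.$$
The following identity is a variant of K. Watanabe's representation of VB as a local variational approximation [15].

**Lemma 1** *There is a deterministic $A_n=(K\phi_0-\frac12)\log n+O(1)$ such that $\overline F(X^n)=A_n+\min\Phi$. The variational posterior attains the minimum with $\tau_k=e^{\psi(n_k+\phi_0)}$, and $0\le n_k+\phi_0-\tau_k\le1$.*

**(Proof)** Optimizing $r(\mathbf a)$ produces the terms
$$\log\frac{\Gamma(n+K\phi_0)\Gamma(\phi_0)^K}{\Gamma(K\phi_0)}-\sum_k\log\Gamma(n_k+\phi_0).$$
By convexity, $-\log\Gamma(n_k+\phi_0)=\min_\tau\{\omega(\tau)-n_k\log\tau\}$, with the stated minimizer. Substitute this and minimize over $Q$. The result is $A_n+\Phi$, where $A_n$ is the first displayed term plus $n-n\log n$. The last claim follows from $\log y-1/y\le\psi(y)\le\log y$. **(Q.E.D)**

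Finally, put $\beta=\frac{M+1}2-\phi_0$ and
$$J_t(b)=\int e^{-tD(c_b\|c_{b'})}\varphi(b')db',\qquad V(b)=\log\frac{\sqrt{\det I(b)}}{(2\pi)^{(M+1)/2}\varphi(b)}.$$

## 5 Main Results

We use the following conditions.

(i) The truth is $p_0=\sum_{j=1}^{K_0}a_j^*c_{b_j^*}$, with $K_0<K$ and all $a_j^*>0$. The $K_0(M+1)$ functions $c_{b_j^*}$, $f_ic_{b_j^*}$ are linearly independent. Whenever $p(\cdot|\theta)\to p_0$ in $L^1$, the measure $\sum_ka_k\delta_{b_k}$ converges weakly to $\sum_ja_j^*\delta_{b_j^*}$.

(ii) $J_t(b)\le C(s/t)^{M/2}J_s(b)$ for all $b\in B$ and $1\le s\le t$. In addition, one of the following holds.

- (a) $B=R^M$ and $|g(b+h)|\le C(1+\sigma(b))$ for $|h|\le1$.
- (b) The skewness of $h\cdot f$ under $c_b$ is bounded uniformly in $b\in B$ and $h\ne0$.

(iii) The family is *continuous*: $f(x)$ lies in any given hyperplane with probability zero.

Put $d_0=MK_0+K_0-1$.

**Theorem 1 (Main Result)** *Assume (i). Suppose that $\phi_0<1/2$, or that (ii) holds and $\phi_0<(M+1)/2$. Then $2n\overline G(X^n)$ converges in law to $\chi^2_{d_0}$, and*
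$$\overline G(n)=\frac{d_0}{2n}+o\Big(\frac1n\Big).$$
*With probability tending to one, $K-K_0$ of the counts $n_k$ are bounded by a constant. Moreover, $\overline F(n)=\{d_0/2+(K-K_0)\phi_0\}\log n+O(1)$.*

To describe the other phase, let $P_0$ denote the true law and expectation under it, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. Put $u_\theta=p(\cdot|\theta)/p_0-1$. Let $\mathcal T$ be the set of limits
$$(\theta,w)=\lim_j(\theta_j,u_{\theta_j}/\epsilon_j),\qquad\epsilon_j\downarrow0,$$
in which all $K$ weights of $\theta$ are positive. Let $Z$ be the isonormal gaussian process on the mean-zero functions in $L^2(P_0)$. Consider the maximization over $\mathcal T$ of
$$Z(w)-\tfrac12\|w\|^2-U(\theta),\qquad U(\theta)=\sum_k\{\beta\log a_k+V(b_k)\}.\tag{6}$$

**Theorem 2** *Assume (i), (ii), (iii) and $\phi_0>(M+1)/2$. Almost surely (6) has a maximizer, and its part $\hat w$ is unique. The variable $2n\overline G(X^n)$ converges in law to $\|\hat w\|^2$, and*
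$$\overline G(n)=\frac\mu n+o\Big(\frac1n\Big),\qquad \frac{d_0}2<\mu=\frac12E\|\hat w\|^2<\infty.$$
*Moreover, $\overline F(n)=\frac{MK+K-1}2\log n+O(1)$.*

**Theorem 3** *Assume (i) and (iii). For every $\phi_0>0$ there is $\delta>0$ such that $F(n)\ge(d_0/2+2\delta)\log n$ for large $n$. If the assumptions of Theorem 1 also hold, then for large $n$*
$$\sum_{j=1}^{n}\{G(j)-\overline G(j)\}\ge\delta\log n.$$

**Corollary 1** *Conditions (i)–(iii) hold for every true mixture of $K_0<K$ distinct components in the following families:*

- *gaussians in any dimension with unknown mean and covariance, under any normal–Wishart prior;*
- *gaussians with known covariance, under a gaussian prior;*
- *gamma distributions with known shape, under a gamma prior on the rate.*

*Conditions (i) and (ii) hold for Poisson mixtures under a gamma prior of shape at least $1/2$. They also hold for binomial mixtures with at least $2K_0$ trials, under a beta prior with both parameters at least $1/2$.*

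**(Proof of Corollary 1)** Condition (iii) is clear for the first three families. It implies in general that
$$c_b\to0\text{ in measure as }b\text{ leaves every compact subset of }B.\tag{7}$$
At a finite boundary point, this holds because $g\to\infty$. If $|b|\to\infty$ and $b/|b|\to e$, then $c_b(x)\to0$ wherever $e\cdot f(x)$ is below its essential supremum, which by (iii) is almost everywhere.

Condition (i) now follows from (7) and the known identifiability and first-order identifiability of these families [6][18]. For Poisson and binomial mixtures, one adjoins the boundary point masses and uses the fact that $2K_0$ moments determine a measure with $K_0$ atoms.

For (ii), let $r_t\propto e^{-tD(c_b\|c_{b'})}\varphi(b')$, which is a posterior after $t$ observations. Then
$$-\partial_t\log J_t(b)=\langle D(c_b\|c_{b'})\rangle_{r_t}\ge\Delta(r_t).$$
For a normal–Wishart law in dimension $m$, with precision factor $\xi$ and $\nu$ degrees of freedom,
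$$\Delta=\frac m{2\xi}+\frac12\sum_{i=1}^m\Big\{\log\frac\nu2-\psi\Big(\frac{\nu+1-i}2\Big)\Big\}.$$
For $r_t$, both $\xi$ and $\nu$ equal $t$ plus a constant. Hence $\Delta(r_t)=M/(2t)+O(t^{-2})$ uniformly in $b$, with $M=m(m+3)/2$. The same expansion holds for the other two continuous families. Integration in $t$ gives the inequality in (ii). Alternative (b) holds because $h\cdot f$ is a quadratic polynomial in gaussian variables, or a multiple of a gamma variable of fixed shape.

The Poisson and binomial families satisfy (a). By Stirling's formula, $t^{1/2}J_t$ is within constant factors of
$$(t^{-1}+\eta)^{A-1/2}(1+R/t)^{-t\eta}\quad\text{and}\quad(t^{-1}+\eta)^{A-1/2}(t^{-1}+1-\eta)^{A'-1/2},$$
respectively. Here $\eta$ is the mean or the success probability, and the priors are Gamma$(A,R)$ and Beta$(A,A')$. Both expressions are nonincreasing in $t$. **(Q.E.D)**

## 6 Proof of the Theorems

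We take $n$ large and write
$$L=\log\log n,\qquad H(q)=\int(\sqrt q-\sqrt{p_0})^2,\qquad\rho(v)=v-\log(1+v),$$
$$\vartheta(v)=\frac{v^2}{1+|v|},\qquad N(u)=nP_0\vartheta(u).$$
The functional $N$ is even and convex. For $u\ge-1$ it satisfies $N(u)/4\le nP_0(\sqrt{1+u}-1)^2\le2N(u)$.

Let $\mathcal X=\{x:|f(x)|\le\log^2n\}$, and let $E_0$ be the event that all the data lie in $\mathcal X$. Its complement has probability at most $e^{-c\log^2n}$.

### 6.1 The Cost of a Component

**Lemma 2** *Every component satisfies*
$$\Psi\ge(\kappa+\tfrac12-\phi_0)\log\tau+\tfrac12(\tau-t)-C\tag{8}$$
*with $\kappa=0$. One may take $\kappa=M/2$ if (ii) holds or if $b$ is confined to a compact set. For $b$ in a compact set and fixed $\delta>0$, uniformly as $t\to\infty$,*
$$\Psi\ge\beta\log t+V(b)+ct\int_{|b'-b|>\delta}|b'-b|\,r(db')-o(1).\tag{9}$$
*For each such $(t,b)$, some component has $\Psi=\beta\log t+V(b)+o(1)$.*

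**(Proof)** By (2), $D(r\|\varphi)+s\Delta\ge-\log J_s(b)\ge0$ for $s\ge0$. Laplace's method gives, uniformly on compact sets,
$$J_s(b)\sim(2\pi/s)^{M/2}\varphi(b)\det I(b)^{-1/2}.$$
If $t\ge\tau/2$, take $s=t/2$ and use $(\tau-t)/2\ge s\Delta$ to obtain (8). Otherwise $(\tau-t)/2\ge\tau/4$, which is at least $\kappa\log\tau-C$.

For (9), put $s=t+\frac12-\phi_0$. Then
$$\Psi\ge D(r\|\varphi)+s\Delta+(\tfrac12-\phi_0)\log t+\omega_0(\tau).$$
Set aside half of the contribution of $\{|b'-b|>\delta\}$ to $s\Delta$. On that set, $D(c_b\|c_{b'})\ge c|b'-b|$ by convexity. Apply (2) to the rest. The resulting integral has the same Laplace asymptotics as $J_s(b)$, which proves (9).

For the last claim, let $r$ be the gaussian with mean $b$ and covariance $(tI(b))^{-1}$, conditioned on a small ball centered at $b$, and let $\tau=te^\Delta$. **(Q.E.D)**

### 6.2 A Uniform Bound on the Likelihood Ratio

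The order $\log\log n$ goes back to Hartigan [5]. We use Warren's theorem [14]: $m\ge d$ polynomials of degree at most $j$ in $d$ real variables have at most $(Cjm/d)^d$ sign patterns.

**Lemma 3** *Let $y\ge L$. Outside an event of probability $e^{-y}$, the following holds on $E_0$. For all $q=\sum_{k\le K}a_kc_{b_k}$ with $a_k>0$, $\sum a_k\le2$ and $|b_k|\le\log^2n$,*
$$\ell(q)\le-cnH(q)+Cy.$$

**(Proof)** On $\mathcal X$, replace each $e^{b_k\cdot f}$ by its Taylor polynomial of degree $j=\lceil\log^5n\rceil$. The resulting $\tilde q$ has relative error at most $n^{-3}$. Put
$$u=\tfrac12(\tilde q/p_0-1)1_{\mathcal X}\ge-\tfrac12,\qquad\ell^\circ(u)=\sum_i\log(1+u(x_i))-nP_0u.$$
Then
$$\ell(q)\le2\ell^\circ(u)-n\int_{\mathcal X^c}q+o(1),\qquad nH(q)\le CN(u)+n\int_{\mathcal X^c}q+o(1).$$
It suffices to prove $\ell^\circ(u)\le-cN(u)+Cy$.

All these $u$ lie in one linear space, of dimension $d\le(j+1)^M+1$. They depend polynomially, with degree at most $j+1$, on the $K(M+1)$ variables $(a_ke^{-g(b_k)},b_k)$. Divide them into the shell $N(u)\le R=1$ and the shells $R/2<N(u)\le R$ for $R=2,4,\dots$. There are $O(\log n)$ shells.

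Fix a shell. In the symmetric convex body $\{N\le R\}$, choose a basis $v_1,\dots,v_d$ of maximal determinant. Every point of the body then has coordinates in $[-1,1]$. Cut this cube into cells of side at most $e^{-4y}/d$. The cell containing $u$ is determined by the signs of $O(d^2e^{4y})$ polynomials. By Warren's theorem, the shell meets at most $e^{Cy}$ cells. In each of them choose a representative $u'$ from the shell.

Concavity of the logarithm gives
$$\ell^\circ(u)\le\ell^\circ(u')+\sum_i\frac{(u-u')(x_i)}{1+u'(x_i)}-nP_0(u-u').$$
Use $|vu'/(1+u')|\le4\vartheta(v)+2\min(u'^2,1)$ for each basis vector $v$. We obtain
$$\ell^\circ(u)\le\ell^\circ(u')+4e^{-4y}\Big\{\Xi+\sum_i\min(u'(x_i)^2,1)\Big\},$$
where
$$\Xi=\frac1d\sum_{l=1}^d\Big\{\Big|\sum_iv_l(x_i)-nP_0v_l\Big|+\sum_i\vartheta(v_l(x_i))\Big\}.$$
Splitting each $v_l$ at $|v_l|=1$ shows that $E\Xi\le CR$. Hence $\Xi\le Re^{3y}$ except with probability $Ce^{-3y}$. Moreover,
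$$Ee^{\ell^\circ(u')/2}\le e^{-N(u')/8},\qquad E\exp\sum_i\min(u'(x_i)^2,1)\le e^{4R}.$$
Markov's inequality and a union bound over representatives and shells now give $\ell^\circ(u)\le-R/16+Cy$. **(Q.E.D)**

### 6.3 The Gain from a Small Component

Put $h_{t,b}=tc_b/(np_0)$ and $N(t,b)=N(h_{t,b})\le t$. The gain from adding a component to the true density is
$$W(t,b)=\sum_i\log(1+h_{t,b}(x_i))-t.$$

**Lemma 4** *Under the assumptions of Theorem 1, fix $A>0$. There is $\gamma>0$ such that the following holds with probability at least $1-(\log n)^{-\gamma}$. Every component with*
$$\log\tau+(\tau-t)+D(r\|\varphi)\le AL$$
*satisfies $W(t,b)\le2$ or $\Psi-W(t,b)\ge\gamma L$.*

**(Proof)** By (5), such components have $|\log t|+\sigma(b)\le CL$. Let
$$\mathcal H=\{(t,b):|\log t|+\sigma(b)\le L^2\}.$$
Any subset of $\mathcal H$ or $\mathcal H^2$ contains an $e^{-2L^2}$-net of size $e^{CL^2}$ in the coordinates $(\log t,b,g(b),N(t,b))$. Since $Ee^W\le1$, we may assume that $W\le L^3$ at all net points.

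On $E_0$, passing to the nearest net point multiplies each $h_{t,b}(x_i)$ by $1+O(e^{-2L^2}\log^2n)$, and so changes $W$ by $o(1)$. Consequently, a bound that fails at each single point with probability $O(e^{-L^3})$ holds at all points, up to $o(1)$, outside an event of probability $O(e^{-L^2})$.

*Step 1: components with no tail mass.* Let $T=\{|f|>\sqrt{\log n}\}$. Outside $T$ we have $c_b/p_0\le n^{o(1)}$, uniformly on $\mathcal H$. So if $t\int_Tc_b\le e^{-L^3}$, then $N(t,b)\le2e^{-L^3}$.

We have $EW\le0$. Also $\mathrm{Var}\,W\le N(t,b)$, because $\log^2(1+h)\le\vartheta(h)$ for $h\ge0$. Chebyshev's inequality and the net give $W\le2$ for all these components. From now on, assume
$$t\int_Tc_b>e^{-L^3}.\tag{10}$$

*Step 2: the prior probability of reaching the tail.* Let $\Omega=\{b':\int_Tc_{b'}\ge e^{-3L^3}\}$. The convex set $\mathcal K=\{|b'|\le L^2,\ g(b')\le L^2\}$ has prior probability at least $1-Ce^{-cL^2}$.

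If $\mathcal K$ contains the ball of radius $e^{-L/4}$ around $b'$, Chernoff's bound in each coordinate gives
$$\int_Tc_{b'}\le2M\exp(CL^2-e^{L/4}/\sqrt M),$$
so $b'\notin\Omega$. The rest of $\mathcal K$ has volume at most $CL^{2M}e^{-L/4}$. By (1) and Hölder's inequality, $\varphi(\Omega)\le e^{-8\gamma L}$ for some $\gamma>0$.

*Step 3: averaging over the prior.* Put $\epsilon=L^{-2}$ and $\widetilde W=(1-\epsilon)W+\epsilon N/4$. The inequality
$$(1+h)^{1-\epsilon}\le1+(1-\epsilon)h-\epsilon\vartheta(h)/4\qquad(h\ge0)$$
shows that $Ee^{\widetilde W}\le1$. There are $O(L^3)$ grid points $s=\tau_0(1+\epsilon)^j\le e^{AL}$, $j\ge0$. Except with probability $CL^3e^{-2\gamma L}$, all of them satisfy
$$\int\exp\{\widetilde W(s,b')+8\gamma L\,1_\Omega(b')\}\varphi(b')db'\le e^{2\gamma L}.\tag{11}$$
The function $W(\cdot,b')$ is concave and vanishes at zero. Therefore
$$W(s',b')\le(s'/s)W(s,b')\qquad(s'\ge s).\tag{12}$$

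By (4) and Hölder's inequality, $t\int_Tc_b\le\tau\exp\langle\log\int_Tc_{b'}\rangle_r$. Thus (10) forces $r(\Omega)\ge1/2$. Round $\tau$ down to the grid and apply (2), (11) and (12). This gives
$$\langle W(\tau,b')\rangle_r\le D(r\|\varphi)-2\gamma L+o(1).$$
Convexity of $z\mapsto\log(1+e^z)$ gives $W(t,b)\le\langle W(\tau,b')\rangle_r+\tau-t$. Hence
$$\Psi-W(t,b)\ge2\gamma L+(\tfrac12-\phi_0)\log\tau-C.$$
This proves the lemma if $\phi_0\le1/2$ or $\tau\le L^{21}$.

*Step 4: larger counts.* Now (ii) holds and $\tau>L^{21}$, so $t\ge\tau/2\ge L^{20}$. Under (a), Chernoff's bound gives $t\int_Tc_b\le\exp(CL-c\sqrt{\log n})$, contradicting (10). So assume (b). Put
$$\mathcal C=\{b':D(c_b\|c_{b'})\le L^{-14},\ \sigma(b')\le L^2/2\}.$$
By (ii) and $\beta>0$,
$$CL\ge\Psi\ge-\log J_t(b)+(\tfrac12-\phi_0)\log\tau-C\ge-\log J_{L^{20}}(b)-C\log L.$$
Also $J_{L^{20}}(b)\le\varphi(\mathcal C)+Ce^{-cL^2}$. It follows that
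$$0\le-\log\varphi(\mathcal C)\le\Psi+C\log L\le CL.\tag{13}$$

Condition (b) says that $g$ is self-concordant up to a constant factor. By [10, Theorem 2.1.1], an ellipsoid $\{b+h:h^TI(b)h\le c\}$ lies in $B$, and on it $I$ is within a factor of two of $I(b)$. Here $c$ does not depend on $b$.

For $b'\in\mathcal C$ put $z=c_b/c_{b'}-1$. Then
$$\log(1+z)=(b-b')\cdot(f-\nabla g(b'))-D(c_{b'}\|c_b),$$
and $b-b'$ has length $O(L^{-7})$ in the metric $I(b')$. Hence
$$\int c_{b'}\exp\{cL^7|\log(1+z)|\}\le C.\tag{14}$$
In particular, $\int c_b^2/c_{b'}\le2$. By the Cauchy–Schwarz inequality and (10), $\mathcal C\subset\Omega$.

Round $t$ down to a grid point $s$. Put $h=h_{s,b'}$, $\lambda=L^4$ and
$$Y=\lambda|z|+\lambda^2z^2\max(1,1+z)^\lambda.$$
By (14), $\int_{\{Y>1\}}Yc_{b'}\le Ce^{-cL^3}$. We have $(1+h_{s,b})/(1+h)=1+zh/(1+h)$ and $P_0(zh)=0$. For fixed $s,b,b'$, Taylor's formula therefore gives
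$$Ee^{\lambda\{W(s,b)-W(s,b')\}}\le\exp\{nP_0[\vartheta(h)Y]\}\le e^{N(s,b')+1}.$$
The last step uses $n\vartheta(h)p_0\le sc_{b'}$ on $\{Y>1\}$. By Markov's inequality and the net, simultaneously for all such triples,
$$W(s,b)\le W(s,b')+L^{-4}N(s,b')+1.$$

Thus $(1-\epsilon)W(s,b)\le\widetilde W(s,b')+1$ throughout $\mathcal C$. Restrict (11) to $\mathcal C$ and use (12) and (13). We obtain
$$W(t,b)\le-\log\varphi(\mathcal C)-6\gamma L+2\le\Psi-\gamma L.$$
**(Q.E.D)**

### 6.4 Local Structure of the Model

Let $P_n$ be the empirical measure of a sample from a law $P$, and let $Z_n=\sqrt n(P_n-P)$. The next lemma is a version of S. Watanabe's standard form [17, Chapter 6].

**Lemma 5** *Let $\theta\mapsto u_\theta\in L^8(P)$ be real analytic near a compact set $\Theta$. Let $\mathcal S$ be the $L^2(P)$ closure of $\{u_\theta/\|u_\theta\|_2:\theta\in\Theta,\ u_\theta\ne0\}$.*

1. *$\mathcal S$ is compact and has an envelope in $L^8(P)$. In particular, the $L^1$ and $L^2$ norms of $u_\theta$ are comparable.*
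2. *$Z_n$ converges in law in $C(\mathcal S)$ to a gaussian process. The variables $\zeta_n=\sup_{\mathcal S}|Z_nv|$ have bounded fourth moments, and $E\sup_{\mathcal S}|P_nv^2-1|\le Cn^{-1/2}$.*
3. *If $(\theta_j,u_{\theta_j}/\epsilon_j)\to(\theta,w)$ with $\theta_j\in\Theta$ and $\epsilon_j\downarrow0$, then $(\theta'_n,\sqrt nu_{\theta'_n})\to(\theta,w)$ for some sequence $\theta'_n$ indexed by all large $n$.*

**(Proof)** Apply resolution of singularities [2][17] to $\|u_\theta\|_2^2$. It covers $\Theta$ by finitely many analytic images $\pi(y)$ of closed cubes. On each cube, $\|u_{\pi(y)}\|_2^2$ is a squared monomial $y^{2\alpha}$ times a positive function.

Every inner product of $u_{\pi(y)}$ with a fixed function is then $O(|y^\alpha|)$. So the power series of $u_{\pi(y)}$ contains only multiples of $y^\alpha$, and $u_{\pi(y)}=y^\alpha v(y)$ with $v(y)\ne0$. If the cubes are small, the series of $v$ converges absolutely in $L^8$. Claims 1 and 2 follow by applying the central limit theorem and moment inequalities to its coefficients and their products.

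For claim 3, a constant sequence works if $w=0$. Otherwise, lift a subsequence to points $y_j\to y$ in one orthant of one cube, with $y_j^\alpha\ne0$. Then $y^\alpha=0$ and $w=sv(y)$, where $s=\lim y_j^\alpha/\epsilon_j$. On the segment from $y_1$ to $y$, the monomial has the sign of $s$ and vanishes only at $y$. Choose a point of the segment where it equals $s/\sqrt n$. **(Q.E.D)**

**Lemma 6** *Assume (i) and (iii). Every $q=\sum_{k\le K}a_kc_{b_k}$ with $a_k\ge0$ and $\sum a_k\le2$ satisfies*
$$\sum_ka_k\min\{1,\min_j|b_k-b_j^*|^2\}\le C\Big(\int|q-p_0|\Big)^c.$$

**(Proof)** A compact subset of $B$ containing the $b_j^*$ lies in the interior of a polytope in $B$. Let $p_1$ be the average of the densities at its vertices. On the compact set, $b\mapsto c_b/p_1$ is analytic with values in $L^\infty$, so Lemma 5 applies with the law $p_1$.

We first show that, for some compact $B_0\subset B$, the components outside $B_0$ have total weight at most $2\int|q-p_0|$. Otherwise there is a sequence $q$ along which each component converges in $B$ or leaves every compact set, and the escaping part $q_e$ has mass $m>2\int|q-p_0|$.

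The functions $(q-q_e-p_0)/m$ are bounded in $L^1$, hence uniformly integrable by Lemma 5. The probability densities $q_e/m$ tend to zero in measure by (7). Therefore $\liminf\int|q-p_0|/m\ge1$, a contradiction.

Enlarge $B_0$ to a polytope and delete the components outside it. This at most triples $\int|q-p_0|$. The analytic function $\sum_ka_k\prod_j|b_k-b_j^*|^2$ vanishes wherever $\int(q-p_0)^2/p_1$ does. On a compact semianalytic set, the Łojasiewicz inequality [2] bounds the former by a multiple of a positive power of the latter. Since $(q-p_0)/p_1$ is bounded, the lemma follows. **(Q.E.D)**

We call $K_0$ components *anchors* if the $j$th has weight between $a_j^*/(2K)$ and $2$, and its parameter lies in a fixed small ball around $b_j^*$. By (i), anchors exist whenever $\int|q-p_0|$ is small enough. The linear independence in (i) and Taylor's formula show that any two sets of anchors satisfy
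$$\sum_j(|a_j-a_j'|+|b_j-b_j'|)\le C\int\Big|\sum_j(a_jc_{b_j}-a_j'c_{b_j'})\Big|.\tag{15}$$

### 6.5 Localization of the Variational Posterior

We prove Theorems 1 and 2 together. Put $K'=K_0$ for Theorem 1 and $K'=K$ for Theorem 2. From now on, $(\tau_k,r_k)$ and $q$ belong to the variational posterior.

Represent $p_0$ with $K'$ components of fixed positive weights, chosen as in Lemma 2, and take any others to be $(\tau_0,\varphi)$. This competitor has $\ell\ge-C$. Hence, for every sample,
$$\Phi\le K'\beta\log n+C.\tag{16}$$

*A rough bound.* Apply (2) to the labels and parameters jointly. It gives
$$\epsilon_0\sum_k\langle\sigma\rangle_{r_k}\le\overline F(X^n)+\log Y_n,\qquad Y_n=\int e^{\epsilon_0\sum_k\sigma(b_k)}\prod_i\frac{p(x_i|\theta)}{p_0(x_i)}\varphi(\theta)d\theta,\tag{17}$$
and $EY_n\le C$ by (1). Keeping only the heaviest component of $\hat p$ shows that $\overline G(X^n)\le C(1+\sum_k\langle\sigma\rangle_{r_k})$. Thus
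$$E\,\overline G(X^n)^2\le C\log^2n.\tag{18}$$

Let $E_1\subset E_0$ be the event that $Y_n\le n^{10}$ and Lemma 3 holds with $y=10\log n$. Then $P(E_1^c)\le Cn^{-10}$. On $E_1$, we have $\sigma(b_k)\le C\log n$, so Lemma 3 applies to $q$. Together with (8) and (16), it gives
$$nH(q)+\sum_k(\tau_k-t_k)\le C\log n.$$

Let $v=nq/\{(n+K\phi_0)p_0\}-1$. We have $\overline G(X^n)=P_0\rho(\hat p/p_0-1)$ and $\rho'\le1$. So (4) and Lemma 1 imply
$$n\overline G(X^n)\le nP_0\rho(v)+\sum_k(\tau_k-t_k)+K.\tag{19}$$
Now $\rho(v)\le C(\sqrt{1+v}-1)^2\{1+\log^+\frac1{1+v}\}$, and $\log\frac1{1+v}\le C(1+|f|)\log n$. Splitting the integral at $\mathcal X$ gives
$$n\overline G(X^n)\le C\log^4n\quad\text{on }E_1.\tag{20}$$

*A refined bound.* Let $E_2\subset E_1$ be the event that Lemma 3 also holds with $y=5L$. Then $P(E_2^c)\le2(\log n)^{-5}$.

For Theorem 2, we have $\beta<0$ and $\tau_k\le2n$. On $E_2$, (8) and (16) give
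$$nH(q)+\sum_k\{\tau_k-t_k+\log(2n/\tau_k)\}\le CL.$$
Every weight is therefore at least $(\log n)^{-C}$. By Lemma 6, every $b_k$ is within $o(1)$ of a true parameter.

For Theorem 1, select anchors. Apply (8) to them with $\kappa=M/2$. For the other components, which we call *redundant*, (8) holds with a positive coefficient of $\log\tau$. On $E_2$ we obtain
$$nH(q)+\sum_k(\tau_k-t_k)+\sum_{\rm red}\{\log\tau_k+D(r_k\|\varphi)\}\le CL.\tag{21}$$
The redundant mass is at most $(\log n)^C/n$. By (15), the anchors are within $C\sqrt{L/n}$ of the truth.

Let $v_A\le v$ be defined like $v$, using only the anchors. Then $\rho(v)\le\rho(v_A)+2(\sqrt{1+v}-1)^2$, and $P_0\rho(v_A)\le CL/n$. Thus (19) gives
$$n\overline G(X^n)\le CL\quad\text{on }E_2,\text{ for Theorem 1}.\tag{22}$$

*Separating the redundant components.* Let $q_A$ be the sum of the anchors for Theorem 1, and let $q_A=q$ for Theorem 2. Write $q_A=s\,p(\cdot|\theta)$, where $\theta$ has $K'$ components. Put $\Phi_A=-\ell(q_A)+\sum_A\Psi_k$, the sum being over these components.

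Apply Lemma 5 with $P=P_0$ to the $K'$-component mixtures whose parameters lie in small closed balls around the $b_j^*$. This is possible because $|c_b|/p_0\le Ce^{\delta|f|}$ for complex $b$ within distance $\delta$ of a true parameter.

Let $E_3\subset E_2$ be the event on which:

- the envelope of $\mathcal S$ is at most $n^{1/7}$ at every datum;
- $\sup_{\mathcal S}|P_nv^2-1|\le n^{-1/4}$;
- for Theorem 1, the conclusion of Lemma 4 holds, with $A$ supplied by (21).

Then $P(E_2\setminus E_3)$ is at most $(\log n)^{-c}$ for Theorem 1, and at most $n^{-c}$ for Theorem 2. By (18), (20) and (22),
$$E[n\overline G(X^n);E_3^c]\to0.\tag{23}$$

On $E_3$, we have $|q_A/p_0-1|\le n^{-1/3}$ at all the data. The same is true for any competitor $p(\cdot|\theta')$ in the above class with $\|u_{\theta'}\|=O(n^{-1/2})$.

For Theorem 1, put $S=\sum_i\log(1+\sum_{\rm red}h_{t_k,b_k}(x_i))$. Subadditivity of $\log(1+\cdot)$ gives
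$$S-\sum_{\rm red}t_k\le\sum_{\rm red}W(t_k,b_k).$$
By Lemma 4 and (21), $S\le e^{CL}$. Replacing $p_0$ by $q_A$ in the definition of $S$ multiplies it by $1+O(n^{-1/3})$. Therefore
$$\Phi=\Phi_A+\sum_{\rm red}(\Psi_k+t_k)-S+o(1).\tag{24}$$
This remains true when the anchors are replaced by one of the competitors just described.

Replacing the redundant components by $(\tau_0,\varphi)$ shows that $\Phi\le\Phi_A+C$. Hence $\sum_{\rm red}\{\Psi_k-W(t_k,b_k)\}\le C$. Each term is bounded below, by Lemma 4 and (8). So the second alternative of Lemma 4 cannot occur, and every redundant $\Psi_k$ is at most $C$. By (8),
$$\tau_k+D(r_k\|\varphi)\le C\quad\text{for every redundant }k.\tag{25}$$
This proves the claim about the counts.

In both theorems, we now know that $\Phi_A$ exceeds its value at any of the above competitors by at most $o(1)$.

### 6.6 The Limit of the Generalization Error

We work on $E_3$ and put $w=\sqrt nu_\theta$. Taylor's formula gives
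$$\ell(q_A)=Z_nw-\tfrac12\|w\|^2(1+o(1))-n\rho(s-1).$$
Let $R_n$ be the sum of the integral terms of (9) over the $K'$ components. Then
$$\Phi_A-K'\beta\log n\ge-Z_nw+\tfrac12\|w\|^2(1+o(1))+U(\theta)+n\rho(s-1)+R_n-o(1).\tag{26}$$
The term $U(\theta)$ is bounded below. For Theorem 1 the weights converge to the true ones. For Theorem 2 we have $\beta<0$.

Compare $\Phi_A$ with its value at an exact representation of $p_0$, using (26) and also (8). This gives
$$\|w\|^2+|U(\theta)|+n(s-1)^2+\sum_A(\tau_k-t_k)\le C(1+\zeta_n^2).\tag{27}$$

By Skorokhod's representation, we may assume that $Z_n\to Z$ uniformly on $\mathcal S$ and that $E_3$ eventually holds. By (27), the sequence $(\theta,w)$ is relatively compact. Its limit points have positive weights, so they lie in $\mathcal T$, defined with $K'$ components.

By Lemmas 2 and 5, every point of $\mathcal T$ is approached by competitors for which (26) is asymptotically an equality, with no terms $n\rho(s-1)$ or $R_n$. Thus every limit point maximizes (6), and
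$$n(s-1)^2\to0,\qquad R_n\to0.\tag{28}$$

The maximizing $w$ is almost surely unique, by a standard argument (compare [8]). For a mean-zero $e\in L^2(P_0)$, add $yP_0(ew)$ to (6). The maximum is a finite convex function of $y$, so it is differentiable at almost every $y$. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $y=0$. All maximizers then share the value of $P_0(ew)$. Letting $e$ run through a countable dense set proves uniqueness, and $w\to\hat w$ follows.

*The predictive distribution.* Write
$$\frac{\hat p}{p_0}-1=v_A+\frac{z}{n+K\phi_0},\qquad v_A=\frac{nq_A}{(n+K\phi_0)p_0}-1.$$
By (4), $z\ge0$. By (25) and (27), $P_0z\le C(1+\zeta_n^2)$. Moreover,
$$0\le n\rho(\hat p/p_0-1)\le n\rho(v_A)+z\le Cnv_A^2e^{\delta|f|}+z,\tag{29}$$
because $\rho(v)\le v^2/\min(1,1+v)$ and the anchors give $p_0/q_A\le Ce^{\delta|f|}$. Here $\delta$ is as small as we wish. The $L^8$ envelope and (27) now imply
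$$n\overline G(X^n)\le C(1+\zeta_n^2)\quad\text{on }E_3.\tag{30}$$

Along the Skorokhod sequence, $z$ is uniformly integrable under $P_0$. We check this for each component.

A redundant component contributes $(n_k+\phi_0)\langle c_b\rangle_{r_k}$ to $zp_0$. By (25), its count is bounded and the laws $r_k$ are tight on $B$. These contributions are therefore relatively compact in $L^1$.

Any other component contributes
$$(n_k+\phi_0-t_k)c_{b_k}+(n_k+\phi_0)\big\langle c_b-c_{b_k}-(b-b_k)\cdot\nabla c_{b_k}\big\rangle_{r_k}.$$
The first coefficient is bounded. The part of the second term with $|b-b_k|\le\delta$ is at most $Ct_k\Delta_k\le C(\tau_k-t_k)$ times a fixed integrable function. The remaining part has $L^1$ norm $O(R_n)=o(1)$.

By (28), $\sqrt nv_A\to\hat w$ in $L^2(P_0)$. Also $z/\sqrt n\to0$ in $P_0$-probability. Vitali's theorem and (29) give
$$n\overline G(X^n)\to\tfrac12\|\hat w\|^2.$$
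By (23), (30) and the moment bound on $\zeta_n$, the expectations converge as well.

*The coefficient.* Let $\mathcal V$ be the $d_0$-dimensional score space of the $K_0$-component model at the truth. If $K'=K_0$, the admissible $w$ are exactly the elements of $\mathcal V$, and $U$ is constant. Thus $\|\hat w\|^2$ has the law $\chi^2_{d_0}$.

If $K'=K$, then $\mathcal T$ is a cone in $w$ and is invariant under adding elements of $\mathcal V$ to $w$. To see the invariance, shift all the components near $b_j^*$ together, and rescale their weights together. Hence
$$E\|\hat w\|^2=d_0+E\|\hat w_\perp\|^2,$$
where $\hat w_\perp$ is orthogonal to $\mathcal V$. Suppose that $\mathcal T$ contains a direction outside $\mathcal V$. Then it contains some $(\theta,w)$ with $\|w\|=1$ and $w\perp\mathcal V$. The event $\frac12\max(Z(w),0)^2>U(\theta)-\inf_{\mathcal T}U$ has positive probability and forces $\hat w_\perp\ne0$.

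Such a direction exists. Splitting the $j$th true component symmetrically in direction $h$ shows that $\partial_h^2c_{b_j^*}/p_0$ is admissible. If all these functions lay in $\mathcal V$, the span of the $c_{b_j^*}$ and $f_ic_{b_j^*}$ would be invariant under multiplication by $f_1$. Then $f_1$ would satisfy a nonzero polynomial equation almost everywhere, contrary to (iii). Thus $\mu>d_0/2$.

*The stochastic complexity.* By (16), $\Phi-K'\beta\log n\le C$. The same difference is at least $-C(1+\zeta_n^2)$ on $E_3$, by (24)–(26). It is at least $-CL$ on $E_2$, and at least $-C\log n$ on $E_1$. Outside $E_1$, (17) gives $\overline F(X^n)\ge-\log Y_n$. Taking expectations yields
$$\overline F(n)=(K\phi_0-\tfrac12+K'\beta)\log n+O(1).$$
This completes the proofs of Theorems 1 and 2. **(Q.E.D)**

### 6.7 Proof of Theorem 3

Suppose that $\int|p(\cdot|\theta)-p_0|\le\epsilon$, with $\epsilon$ small. There are finitely many choices for the labels of the anchors, and we fix one.

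Given the other weights and parameters, (15) confines the $d_0$ free coordinates of the anchors to a set of volume $O(\epsilon^{d_0})$. Their factors in the prior density are bounded. By Lemma 6, each other component has weight $O(\epsilon^c)$ or lies within $O(\epsilon^c)$ of a true parameter. Since $K>K_0$, there is $\delta>0$ such that
$$\varphi\Big\{\theta:\int|p(\cdot|\theta)-p_0|\le\epsilon\Big\}\le C\epsilon^{d_0+6\delta}.$$

Take $\epsilon=n^{-1/2}\log n$ and apply Lemma 3 with $y=L$. With probability tending to one, the parameters with all $|b_k|\le\log^2n$ contribute at most
$$e^{CL}\{\epsilon^{d_0+6\delta}+e^{-c\log^2n}\}$$
to $e^{-F(X^n)}$. By (1), the contribution of the other parameters has expectation at most $Ce^{-c\log^2n}$. Hence
$$F(X^n)\ge(d_0/2+3\delta)\log n-CL$$
with probability tending to one.

Since $Ee^{-F(X^n)}=1$, the negative part of $F(X^n)$ has expectation at most one. This proves the first claim. The second follows from (3) and Theorem 1. **(Q.E.D)**

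## 7 Discussion and Conclusion

We have obtained the leading term of the VB generalization error on both sides of the transition found in [16], under the conditions of Section 5.

Firstly, the stochastic complexity and the generalization error rank the two methods in opposite orders. When Theorems 1 and 3 both apply,
$$\lim_{n}\frac{\sum_{j\le n}\overline G(j)}{\log n}=\frac{d_0}2<\liminf_{n}\frac{F(n)}{\log n}\le\lim_{n}\frac{\overline F(n)}{\log n}=\frac{d_0}2+(K-K_0)\phi_0.$$
VB learning pays for redundant components in its stochastic complexity. It empties them so thoroughly, however, that its leading generalization error is that of an efficient learner who knows $K_0$.

Secondly, the results bear on the choice of the hyperparameter. For $m$-dimensional gaussians with unknown covariances, the threshold is $(m+1)(m+2)/4$. Every smaller $\phi_0$, including $\phi_0=1$, gives the coefficient $d_0/2$. Every larger $\phi_0$ gives a strictly worse one.

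Thirdly, the coefficient above the threshold can also be far from that of the stochastic complexity. Take gaussians with identity covariance and $K_0=1$, centered at the origin. A second-order expansion shows that the admissible directions are
$$w=h\cdot x+(x^TSx-\mathrm{tr}S)/\sqrt2,\qquad S\succeq0,\quad\mathrm{rank}\,S\le K-1,$$
for every choice of positive weights. This cone is known [4][12]. Since $\|w\|^2=|h|^2+\mathrm{tr}S^2$, Theorem 2 gives
$$\mu=\frac M2+\frac12\sum_{j=1}^{\min(K-1,M)}E\max(\lambda_j,0)^2.$$
Here $\lambda_1\ge\dots\ge\lambda_M$ are the eigenvalues of a random symmetric matrix with density proportional to $e^{-\mathrm{tr}S^2/2}$. For $K>M$, this equals $M/2+M(M+1)/8$, while the coefficient of the stochastic complexity keeps growing with $K$.

Lastly, we note the limits of the analysis. The truth and $K$ are fixed, and no uniformity is claimed as true components approach each other. The theorems concern a global optimum, not the output of a particular iteration. The comparison with Bayesian learning is for cumulative errors. The critical value $\phi_0=(M+1)/2$, and discrete families above it, are not covered.
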